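\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\begin{document}

\title[Monotone flows for finite-state MFGs]{A short proof of contraction for the monotone flow of finite-state mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gomes and Sa\'ude approximate monotone finite-state mean-field games (MFGs) with initial-terminal conditions by a flow in $H^1$. We give a short proof, the same in continuous and in discrete time, that this flow is a contraction while the distributions remain non-negative and that its fixed points are the solutions of the MFG. A strict inequality that they state for the flow is false as printed, and so is the contraction property of their projected Euler step. We give counterexamples and prove corrected versions. In particular, on a fixed time grid and for a locally uniformly concave Hamiltonian, small Euler steps followed by the projection in the same norm converge linearly to the solution, up to constants.
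\end{abstract}

\maketitle

\section{Introduction}

Mean-field games (MFGs), introduced in \cite{HMC,LL}, describe equilibria in large populations of competing agents. When the agents move among $d$ states, an equilibrium consists of a distribution, $\theta(t)\in\Rr^d$, and a value function, $u(t)\in\Rr^d$, that solve
\begin{equation}\label{mfg}
\dot u+h(u,\theta)=0,\qquad \dot\theta=f(u,\theta),
\end{equation}
where $h$ is the Hamiltonian and $f=D_u(\theta\cdot h)$, together with
\begin{equation}\label{itc}
\theta(0)=\bar\theta_0,\qquad u(T)=\bar u_T;
\end{equation}
see \cite{GMS}. The data sit at opposite ends of $[0,T]$, so one cannot march in time.

Extending the stationary method of \cite{AFG}, Gomes and Sa\'ude \cite{GS} deform an initial guess along a flow that respects \eqref{itc}. Their main result is that, for monotone MFGs, this flow is a contraction in $H^1$, in continuous and in discrete time \cite[Propositions 3, 4, and 6]{GS}. As there, a contraction is a flow or map that does not increase distances. They then derive a projection algorithm \cite[Propositions 7 and 8]{GS}. All our references to \cite{GS} concern the arXiv version of May 2017.

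There are three earlier arguments to compare with. First, \cite{GS} describes the velocity of the flow by second-order boundary-value problems and integrates by parts to undo them. This is done once in continuous time and again on the grid, and the underlying pointwise inequality is quoted from \cite{GMS}. Second, Gevorgyan and Gomes \cite[Section 3]{GG} note that the Riesz map preserves monotonicity. For a price-formation model, they combine this fact with an extragradient iteration on a set cut out by a priori bounds. Third, Yan, Yang, and Zhang \cite{YYZ} freeze the end values on the grid and obtain a convergent flow from an entropy metric. The last two papers treat continuous-state models, under different hypotheses.

Our proof uses the Riesz identity, as in \cite{GG}, and the interior grid values as unknowns, as in \cite{YYZ}. We differentiate $\theta$ backward and $u$ forward, in the norm as well as in the equations. The continuous and discrete problems then have the same formulas, and one computation proves the three propositions (Theorem \ref{T1}). It involves no boundary-value problem, second derivative, or multiplier, and we prove the pointwise inequality as well. The ingredients are known; the gain lies in what can be left out. For the algorithm (Theorem \ref{T2}), we use an estimate from \cite{GMS} to show that the discrete operator is strongly monotone modulo constants on bounded sets, if $h$ is locally uniformly concave. The classical argument of \cite{Z,LS} then applies to the plain Euler step. Hence, no extragradient step, artificial constraint, or entropy is needed.

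Two claims of \cite{GS} cannot be proved as printed.
\begin{itemize}
\item Proposition 3 says that the squared distance between distinct trajectories has a negative derivative. The derivative can vanish (Example \ref{E1}). We prove that the distance is nevertheless strictly decreasing.
\item Proposition 7 says that a small Euler step, followed by the projection onto the simplex at each node, is a contraction. This fails even for a fixed pair of points (Example \ref{E2}). We prove it for the projection in the norm that defines the step, on bounded sets and for locally uniformly concave $h$. Neither restriction can be dropped (Example \ref{E3}). For the original map and such $h$, we prove local convergence only.
\end{itemize}

Section \ref{S2} lists the assumptions, and Section \ref{S3} contains the pointwise inequality, which settles the stationary flow. Section \ref{S4} treats \eqref{mfg}--\eqref{itc} and ends with the examples. Apart from textbook facts, everything that we use is proved below.

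\section{Framework and main assumptions}\label{S2}

\subsection{Standard setting}

Let $d\ge2$, let $\Ss^d\subset\Rr^d$ be the probability simplex, and fix $\bar\theta_0\in\Ss^d$ and $\bar u_T\in\Rr^d$. We write $|\cdot|$ for the Euclidean norm, $\one=(1,\dots,1)$, and
\[
\Delta_iz=z-z^i\one,\qquad z_\sharp=z-\tfrac1d(\one\cdot z)\one .
\]
The Hamiltonian is a map $h:\Rr^d\times\Theta\to\Rr^d$ whose entry $h^i(u,\theta)$ depends on $u$ only through $\Delta_iu$. The set $\Theta$ is either $\Ss^d$ or $[0,\infty)^d$. We allow the second choice because the flow of \cite{GS} does not conserve mass. The switching rates and the drift are
\[
\alpha_{ij}=\frac{\partial h^i}{\partial u^j},\qquad f^j=\sum_i\theta^i\alpha_{ij}.
\]
Adding a multiple of $\one$ to $u$ changes neither $h$ nor $f$. In particular, $\sum_j\alpha_{ij}=0$ and $\one\cdot f=0$.

\subsection{Main assumptions}

The following hypotheses are those of \cite{GS}.

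\begin{hyp}\label{A1}
The map $h$ is differentiable in $u$, both $h$ and the rates $\alpha_{ij}$ are locally Lipschitz, and $\alpha_{ij}\ge0$ for $j\neq i$.
\end{hyp}

\begin{hyp}\label{A2}
There is $\gamma>0$ such that, for all $u,\tilde u\in\Rr^d$ and $\theta,\tilde\theta\in\Theta$,
\begin{equation}\label{mon}
\theta\cdot\big(h(\tilde u,\theta)-h(\tilde u,\tilde\theta)\big)+\tilde\theta\cdot\big(h(u,\tilde\theta)-h(u,\theta)\big)\ge\gamma|\theta-\tilde\theta|^2 .
\end{equation}
For each $M>0$, there are $\gamma_i\ge0$ such that, if $|u_\sharp|,|\tilde u_\sharp|\le M$,
\begin{equation}\label{con}
h^i(u,\theta)-D_uh^i(u,\theta)\cdot(u-\tilde u)\ge h^i(\tilde u,\theta)+\gamma_i|\Delta_i(u-\tilde u)|^2 .
\end{equation}
\end{hyp}

We call $h$ \emph{locally uniformly concave} if all the $\gamma_i$ can be taken positive for every $M$. This is assumed in \cite{GMS}. In \cite{GS}, the sign of $\gamma_i$ is not specified, and the paradigm-shift example requires $\gamma_i=0$. Assumptions \ref{A1} and \ref{A2} are in force throughout; we say so whenever we need $\gamma_i>0$.

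\section{Stationary problems}\label{S3}

Given $w=(\theta,u)$ and $\tilde w=(\tilde\theta,\tilde u)$ in $\Theta\times\Rr^d$, we always write $(a,b)=w-\tilde w$. The letters $h,f$ and $\tilde h,\tilde f$ stand for the values at $w$ and at $\tilde w$. We set
\[
D(w,\tilde w)=\gamma|a|^2+\sum_i\gamma_i(\theta^i+\tilde\theta^i)|\Delta_ib|^2\ge0,
\]
where the $\gamma_i$ correspond to any bound $M$ for $|u_\sharp|$ and $|\tilde u_\sharp|$. The next inequality is the Lasry--Lions estimate \cite{LL} in the form of \cite[Lemma 1]{GMS}.

\begin{lem}\label{L1}
We have $a\cdot(h-\tilde h)-b\cdot(f-\tilde f)\ge D(w,\tilde w)$.
\end{lem}

\begin{proof}
Multiply \eqref{con} by $\theta^i\ge0$, sum over $i$, and subtract $\theta\cdot\tilde h$:
\[
\theta\cdot(h-\tilde h)-b\cdot f\ge\theta\cdot\big(h(\tilde u,\theta)-h(\tilde u,\tilde\theta)\big)+\sum_i\gamma_i\theta^i|\Delta_ib|^2 .
\]
Add the same inequality with $w$ and $\tilde w$ exchanged, and use \eqref{mon}.
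\end{proof}

The stationary flow is $\theta_s=-h_\sharp$, $u_s=f$. For two trajectories in $\Ss^d\times\Rr^d$, we have $\one\cdot a=0$. Thus, Lemma \ref{L1} reads $\frac12\frac{d}{ds}|w-\tilde w|^2\le-D(w,\tilde w)$, which gives \cite[Proposition 1]{GS}.

\section{Initial-terminal value problems}\label{S4}

\subsection{Continuous and discrete paths}

In \emph{continuous time}, a path is a pair $w=(\theta,u)\in H^1((0,T);\Rr^{2d})$ that satisfies \eqref{itc}. A dot is a derivative in $t$, and $\int$ is the integral over $(0,T)$.

In \emph{discrete time}, we fix $N\ge2$ and $\tau=T/N$. A path is a sequence $w=(\theta_n,u_n)_{1\le n\le N-1}$, completed by $\theta_0=\bar\theta_0$ and $u_N=\bar u_T$. We set
\[
\dot\theta_n=\frac{\theta_n-\theta_{n-1}}\tau,\qquad
\dot u_n=\frac{u_{n+1}-u_n}\tau,\qquad
\int g=\tau\sum_{n=1}^{N-1}g_n .
\]

In both cases, a path is \emph{admissible} if $\theta$ takes values in $\Theta$. For such a path, we define
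\[
Aw=\big(\dot u+h(u,\theta),\ \dot\theta-f(u,\theta)\big),
\]
and we call $w$ a \emph{solution} if $Aw=0$.

\subsection{Representation of functionals in $H^1$}

The differences of paths form a space $V$. Its elements, $v=(a,b)$, have $a=0$ at the initial time and $b=0$ at the terminal time. It is a Hilbert space for the norm
\[
\|v\|^2=\int|a|^2+|\dot a|^2+|b|^2+|\dot b|^2 .
\]
For admissible $w$, the Riesz theorem gives a unique $Qw\in V$ such that
\begin{equation}\label{riesz}
\langle Qw,v\rangle=\int Aw\cdot v\qquad\text{for all }v\in V .
\end{equation}
Because $V$ is a product and is dense in $L^2$, each of the two components of $Qw$ determines the corresponding component of $Aw$, and conversely.

\subsection{Monotone deformation flow}

The flow of \cite{GS} is
\begin{equation}\label{flow}
w_s=-Qw .
\end{equation}
A \emph{trajectory} is a $C^1$ curve of admissible paths that solves \eqref{flow}. Thus, as in \cite{GS}, the condition $\theta\ge0$ is a hypothesis.

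\begin{teo}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, the following statements hold in continuous and in discrete time.
\begin{enumerate}
\item[(a)] Any two admissible paths satisfy
\[
\langle Qw-Q\tilde w,w-\tilde w\rangle=\int(Aw-A\tilde w)\cdot(w-\tilde w)\ge\int D(w,\tilde w).
\]
\item[(b)] The flow preserves \eqref{itc}, its fixed points are exactly the solutions, and any two trajectories satisfy
\[
\frac12\frac d{ds}\|w-\tilde w\|^2\le-\int D(w,\tilde w)\le0 .
\]
\item[(c)] The distance $\|w-\tilde w\|$ is strictly decreasing in $s$ as long as it is positive.
\end{enumerate}
\end{teo}

\begin{proof}
The equality in (a) is \eqref{riesz}. By Lemma \ref{L1},
\[
(Aw-A\tilde w)\cdot(w-\tilde w)\ge a\cdot\dot b+b\cdot\dot a+D(w,\tilde w).
\]
The sum $a\cdot\dot b+b\cdot\dot a$ equals $(a\cdot b)_t$ in continuous time and $(a_n\cdot b_{n+1}-a_{n-1}\cdot b_n)/\tau$ in discrete time. Its integral is zero because $a$ vanishes at one end and $b$ at the other. This proves (a). Since $Qw\in V$, and $Qw=0$ if and only if $Aw=0$, (b) follows.

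For (c), suppose that the distance is constant on an interval. There, (b) gives $a=0$; hence, $a_s=0$. So, the first components of $Qw$ and $Q\tilde w$ agree; that is,
\begin{equation}\label{hj}
\dot u+h(u,\theta)=\dot{\tilde u}+h(\tilde u,\theta).
\end{equation}
For two admissible paths with the same $\theta$, \eqref{hj} forces $u=\tilde u$. In continuous time, this is Gronwall's inequality. In discrete time, let $i$ maximize $b_n^i$. Then $\Delta_iu_n\le\Delta_i\tilde u_n$, so $h^i(u_n,\theta_n)\le h^i(\tilde u_n,\theta_n)$ because the rates are non-negative. By \eqref{hj}, $b^i_n\le b^i_{n+1}$. Therefore, $\max_ib_n^i\le\max_ib_N^i=0$, and $b=0$ by symmetry.
\end{proof}

\begin{rem}\label{R1}
We check that these are the objects of \cite{GS}; the proofs do not depend on this. In continuous time, \eqref{riesz} with $v=(\eta,0)$ and $v=(0,\eta)$ gives the identities that define $\Psi$ and $\Phi$ in \cite[Section 4.1]{GS}. Thus, $-Qw=(\Psi,\Phi)$. In discrete time, taking $v$ supported at one node gives their discrete Euler--Lagrange equations and the same conclusion. They carry two more unknowns, $u_0$ and $\theta_N$, on which $\Psi$ and $\Phi$ do not depend.

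Their operator $A^N$ is $-A$ with the components exchanged, plus two rows that are paired with $a_0=b_N=0$; its multiplier $k_n$ vanishes on probability vectors. So, their Propositions 4 and 6 are the two readings of (a), and Proposition 3 is (b), with (c) in place of the strict inequality. Our discrete norm is the one in their variational problems. The norm printed in their Proposition 6 lacks the factors $\tau^{-2}$ and includes $|b_0|^2$. That term must be removed, since $b_0$ is arbitrary and does not affect $Q$.
\end{rem}

\subsection{Existence and convergence}

Theorem \ref{T1} does not rely on this subsection. The next result supplies a fixed point for the algorithm. It also strengthens \cite[Proposition 5]{GS}, which assumes a bound on $u$ and obtains weak limits of subsequences. The use of Brouwer's theorem and of the maximum principle follows \cite{ACD,GMS}.

\begin{pro}\label{P1}
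In continuous and in discrete time, there is exactly one solution. As $N\to\infty$, the piecewise linear interpolants of the discrete solutions converge uniformly to the continuous one.
\end{pro}

\begin{proof}
Two solutions have the same $\theta$ by Theorem \ref{T1}(a), and then the same $u$ by \eqref{hj}.

In discrete time, let $C=\max_{\Ss^d}|h(0,\cdot)|_\infty$ and $M_n=|\bar u_T|_\infty+C(T-n\tau)$. Let $X$ be the compact convex set of paths with $\theta_n\in\Ss^d$ and $|u_n|_\infty\le M_n$. Let $\Lambda$ bound $\sum_{j\ne i}\alpha_{ij}$ for $|u|_\infty\le M_0$ and $\theta\in\Ss^d$, and set $\epsilon=(\Lambda+1/\tau)^{-1}$. We claim that
\[
(\theta,u)\mapsto\big(\theta-\epsilon(\dot\theta-f),\ u+\epsilon(\dot u+h)\big)
\]
maps $X$ into itself. The new $\theta_n$ has mass one, and it is non-negative because $f^i\ge-\Lambda\theta^i$. By the mean value theorem,
\[
h^i(u_n,\theta_n)=h^i(0,\theta_n)+\sum_{j\ne i}\beta_j(u_n^j-u_n^i),\qquad\beta_j\ge0,\quad\sum_{j\neq i}\beta_j\le\Lambda .
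\]
Thus, the new $u_n^i$ is $\epsilon h^i(0,\theta_n)$ plus a convex combination of the entries of $u_n$ and of $u^i_{n+1}$, the latter with weight $\epsilon/\tau$. Its modulus is at most $\epsilon C+M_n-(\epsilon/\tau)(M_n-M_{n+1})=M_n$. Brouwer's theorem now gives a solution in $X$.

The bound $M_0$ does not depend on $N$. Hence, the interpolants, completed by $u_0=u_1$ and $\theta_N=\theta_{N-1}$, are uniformly Lipschitz. They satisfy the integral form of \eqref{mfg}--\eqref{itc} up to $O(\tau)$. By the Arzel\`a--Ascoli theorem and uniqueness, they converge uniformly to the solution.
\end{proof}

By Theorem \ref{T1}(a), this limit, $w$, satisfies $\int A\tilde w\cdot(\tilde w-w)\ge0$ for every admissible $\tilde w$. So, it is also a weak solution in the sense of \cite{GS}.

The convergence of the flow is announced, but not proved, in \cite[Section 4]{GS}. It follows from a standard argument of Barb\u alat type.

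\begin{pro}\label{P2}
A trajectory that is defined for all $s\ge0$ converges to the solution, $w^*$, uniformly in $t$, as $s\to\infty$.
\end{pro}

\begin{proof}
By Theorem \ref{T1}(b), $w(s)$ is bounded in $H^1$, and $\|\theta(s)-\theta^*\|_{L^2}^2$ is integrable in $s$. Since $Q$ is Lipschitz on bounded sets, $w_s$ is bounded in $H^1$, and both $w$ and $w_s$ are Lipschitz in $s$. Hence, $\theta(s)\to\theta^*$ in $L^2$. For every $\epsilon>0$,
\[
\|\theta_s(s)\|_{L^2}\le\epsilon^{-1}\|\theta(s+\epsilon)-\theta(s)\|_{L^2}+O(\epsilon).
\]
Therefore, $\theta_s\to0$ in $L^2$, and so weakly in $H^1$. Any sequence $s_k\to\infty$ has a subsequence along which $w$ converges, weakly in $H^1$ and uniformly, to a path $(\theta^*,u)$. Passing to the limit in \eqref{riesz} with $v=(\eta,0)$ gives $\dot u+h(u,\theta^*)=0$. By \eqref{hj}, $u=u^*$.
\end{proof}

\subsection{Projection algorithm}

Here, time is discrete and $N$ is fixed. Let $K$ be the closed convex set of paths with all $\theta_n\in\Ss^d$, and let $V_0=\{(a,b)\in V:\one\cdot a=0\}$. Let $Q_0w$ be the orthogonal projection of $Qw$ onto $V_0$. It is obtained by removing the mean from the first component, and it satisfies \eqref{riesz} for $v\in V_0$.

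Let $P$ be the projection onto $K$ for the norm $\|\cdot\|$, and let $\hat P$ be the Euclidean projection of each $\theta_n$ onto $\Ss^d$. Neither changes $u$. For $w\in K$ and a step $\upsilon>0$, we set
\[
Gw=P(w-\upsilon Q_0w),\qquad\hat Gw=\hat P(w-\upsilon Q_0w).
\]
Since $\hat P$ ignores multiples of $\one$ added to $\theta_n$, we have $\hat Gw=\hat P(w+\upsilon(\Psi,\Phi))$. This is the map of \cite{GS}, with the sign and the order of the components taken from their flow.

We call $w\in K$ a \emph{solution up to constants} if it becomes a solution when a suitable multiple of $\one$ is added to each $u_n$. The corrected values are then $\bar u_T+\tau\sum_{m=n}^{N-1}h(u_m,\theta_m)$. For $v=(a,b)\in V_0$, we write $v_\sharp=(a,b_\sharp)$.

\begin{teo}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(a)] Solutions up to constants are fixed points of $G$ and $\hat G$. Conversely, a fixed point of either map with $\theta>0$ is a solution up to constants.
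\end{enumerate}
If, in addition, $h$ is locally uniformly concave, then every fixed point has $\theta>0$, and the following statements hold.
\begin{enumerate}
\item[(b)] For each bounded $B\subset K$, there are $c,\upsilon_0>0$ such that, for $0<\upsilon\le\upsilon_0$ and $w,\tilde w\in B$,
\[
\|Gw-G\tilde w\|^2\le\|w-\tilde w\|^2-c\upsilon\|(w-\tilde w)_\sharp\|^2 .
\]
\item[(c)] Given $w\in K$, let $w^*$ be the solution up to constants with $\one\cdot u^*=\one\cdot u$. For all $\upsilon$ below a threshold that depends on $w$, the iterates $G^kw$ converge linearly to $w^*$. So do the iterates $\hat G^kw$ if $w$ is close enough to $w^*$.
\end{enumerate}
\end{teo}

\begin{proof}
(a) We have $Q_0w=0$ if and only if $\dot\theta=f$ and $\dot u+h$ is a multiple of $\one$ at each node; that is, if and only if $w$ is a solution up to constants. Such a path is a fixed point. Conversely, a path $w\in K$ with $\theta>0$ is interior to $K$ in $w+V_0$. No other point of $w+V_0$ projects onto it, so $Q_0w=0$ if $w$ is fixed.

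From now on, $h$ is locally uniformly concave. For $j\ne i$, the rate $\alpha_{ij}$ is non-negative and strictly decreasing in $u^j$; hence, it is positive. Since the projections do not change $u$, every fixed point has $\dot\theta=f$. If $\theta^i_n=0$, then $\dot\theta_n^i\le0<f^i(u_n,\theta_n)$, a contradiction.

(b) Let $v=w-\tilde w$. As in \cite[Lemma 1]{GMS}, we use $|\Delta_ib|\ge|b_\sharp|$ and $\sum_i(\theta^i+\tilde\theta^i)=2$. Theorem \ref{T1}(a) and the equivalence of norms in finite dimensions give $c>0$ such that, on $B$,
\[
\langle Q_0w-Q_0\tilde w,v\rangle\ge\int\gamma|a|^2+2(\min_i\gamma_i)|b_\sharp|^2\ge c\|v_\sharp\|^2 .
\]
The map $Q_0$ is Lipschitz on bounded sets and is unchanged when multiples of $\one$ are added to the $u_n$. Thus, $\|Q_0w-Q_0\tilde w\|\le L\|v_\sharp\|$ for some $L>c$. For $\upsilon\le\upsilon_0=c/L^2$, expanding the square yields
\begin{equation}\label{euler}
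\|v-\upsilon(Q_0w-Q_0\tilde w)\|^2\le\|v\|^2-c\upsilon\|v_\sharp\|^2 .
\end{equation}
Finally, $P$ does not increase $\|\cdot\|$-distances.

(c) The path $w^*$ exists by Proposition \ref{P1}. On $K$, we have $\one\cdot(\dot\theta-f)=0$, so the second component of $Q_0w$ has zero sum. Hence, both maps conserve $\one\cdot u$, and the difference, $v$, between an iterate and $w^*$ satisfies $v=v_\sharp$. Let $B$ be the intersection of $K$ with the closed ball of center $w^*$ and radius $\|w-w^*\|$. By (b) and induction,
\[
\|G^kw-w^*\|^2\le(1-c\upsilon)^k\|w-w^*\|^2 .
\]
Because $\theta^*>0$, a small enough ball around $w^*$ in $w^*+V_0$ lies in $K$. By \eqref{euler}, the Euler step stays in that ball, so neither projection acts, and $\hat G=G$ there.
\end{proof}

\begin{rem}
Computing $P$ requires a quadratic program that couples the nodes. To avoid it, use the norm $(\int|v|^2)^{1/2}$ both in \eqref{riesz} and in the definition of $P$. The preceding proof is unchanged, $P=\hat P$, and the step becomes
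\[
(\theta,u)\mapsto\hat P\big(\theta-\upsilon(\dot u+h),\ u-\upsilon(\dot\theta-f)\big).
\]
With one node and without the dotted terms, this is the stationary iteration of \cite[Proposition 2]{GS}. If $h$ is locally uniformly concave and that iteration has a fixed point, the proofs of (b) and (c) show that, for small steps, it converges linearly to that point, up to a constant in $u$.
\end{rem}

\subsection{Examples}

Let $d=2$ and, for $\{i,j\}=\{1,2\}$,
\begin{equation}\label{exh}
h^i(u,\theta)=\theta^i-e^{u^i-u^j}.
\end{equation}
This Hamiltonian is locally uniformly concave and satisfies both assumptions on $\Theta=[0,\infty)^2$, with $\gamma=1$.

\begin{exa}[The derivative of the distance can vanish]\label{E1}
In continuous time, take paths with $\theta>0$ and $w-\tilde w=(0,\lambda\one)$, where $\lambda\not\equiv0$ and $\lambda(T)=0$. For \eqref{exh}, Picard's theorem gives trajectories through them. Since $Aw-A\tilde w=(\dot\lambda\one,0)$, the pairing in Theorem \ref{T1}(a) is zero, although $w\ne\tilde w$. The formula for $D$ shows that such differences are the only exceptions when $h$ is locally uniformly concave and $\theta(t)\ne0$ for all $t$.
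\end{exa}

\begin{exa}[The map $\hat G$ is not a contraction]\label{E2}
Take \eqref{exh}, $N=T=3$, and $\bar u_T=(-\ell,\ell)$ with $\sinh2\ell=5$. Consider two paths with $u=\tilde u\equiv\bar u_T$, write $\theta_n=(p_n,1-p_n)$, and let $p=(0,\frac14)$ and $\tilde p=(\frac18,\frac34)$. An increment $x\in\Rr^2$ of $p$ has squared norm $2x\cdot Ex$, where
\[
E=\begin{pmatrix}3&-1\\-1&2\end{pmatrix}.
\]
Since $\frac12(h^1-h^2)=p_n+\frac92$, the Euler step sends $p$ to $p-\upsilon y$, with $y=E^{-1}(p+\frac92\one)=(\frac{11}4,\frac{15}4)$, and acts in the same way on $\tilde p$. For small $\upsilon$, the only effect of $\hat P$ is to reset $p_1$ to $0$. Thus, $x=p-\tilde p=(-\frac18,-\frac12)$ becomes $x-\upsilon E^{-1}x+\frac{11}4\upsilon(1,0)$. The value functions now differ by $O(\upsilon)$. As $(Ex)_1=\frac18$ and $|x|^2=\frac{17}{64}$,
\[
\|\hat Gw-\hat G\tilde w\|^2-\|w-\tilde w\|^2=4\upsilon\Big(\frac{11}{32}-\frac{17}{64}\Big)+O(\upsilon^2),
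\]
which is positive for all small $\upsilon$. The cause is that the step and the projection use different norms, as in the two-metric methods of \cite{GB}.
\end{exa}

\begin{exa}[The restrictions in Theorem \ref{T2}(b) are needed]\label{E3}
In Example \ref{E2}, keep $u=\tilde u$, but let $u_1^1-u_1^2\to\infty$. Then $\|w-\tilde w\|$ is fixed, while $f-\tilde f$ is unbounded. So is $Gw-G\tilde w$, for every $\upsilon>0$. Thus, no step works on all of $K$.

Next, take the paradigm-shift Hamiltonian $h^i=\theta^i-\frac12((u^i-u^j)^+)^2$ of \cite{GS}, for which $\gamma_i=0$. Let $N=T=2$, $\bar\theta_0=\theta_1=\tilde\theta_1=(1,0)$, $\bar u_T=u_1=0$, and $\tilde u_1=(-1,1)$. Both paths have $\dot\theta=f=0$, so their value functions do not move. However, $\dot u+h$ equals $(1,0)$ for one path and $(2,-3)$ for the other. Hence, a small step of $G$ or $\hat G$ separates the distributions and increases the distance.
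\end{exa}

\section{Conclusions}

The contraction property of the monotone flow reduces to Lemma \ref{L1}, the identity \eqref{riesz}, and the product rule, in continuous and in discrete time alike. For locally uniformly concave Hamiltonians, the same inequality gives a linearly convergent algorithm, provided that the step and the projection use one norm. The constants in Theorem \ref{T2} depend on $N$, and we make no claim about a rate that is uniform in the grid. We also leave open whether the original map, $\hat G$, converges from every starting point.

\end{document}
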